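# Discrete Wasserstein Barycenters Below the Grid: Optimal Super-Resolution from Unregistered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycenter of $N$ measures on a grid in $\mathbb R^d$ is supported on a grid that is $N$ times finer. Anderes, Borgwardt and Miller showed that some barycenter occupies only a fraction of order $N^{1-d}$ of the finer grid. We show that the finer grid carries real information, and that it can carry as much as this sparsity allows.

Suppose an arbitrary probability measure is observed through $N$ images of pixel size $h$, each with an unknown coordinatewise warp and an unknown random shift and magnification. We prove that every barycenter of the images recovers the measure to accuracy $hN^{-1/d}$, up to logarithms. No registration, deconvolution or smoothness assumption is needed, and the estimate is stable under noise. No method has a better worst-case rate, even if it knows all the deformations. Without magnification the optimal rate becomes $\min\{h,(h/N)^{1/d}\}$, and barycenters attain it too.

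We also show that every measure with finite second moment is the unique population barycenter of its stationary random quantizations. For randomly rotated grids we prove convergence at the rate $N^{-1/(2d-1)}$, and we show that this exponent is exact for $d\ge3$.

## 1 Introduction

Wasserstein barycenters are a standard way to average distributions in statistics and imaging [1, 12]. A barycenter of probability measures $P_1,\dots,P_N$ on $\mathbb R^d$ is a minimizer $\bar P$ of

$$
P\longmapsto \frac1N\sum_{i=1}^N W_2(P,P_i)^2 \tag{1}
$$

over the set $\mathcal P^2(\mathbb R^d)$ of probability measures with finite second moment. One of their main uses is template estimation: if the $P_i$ are suitable deformations of one measure, the barycenter recovers that measure [8].

Images, however, are discrete. Anderes, Borgwardt and Miller [4] developed the theory of (1) for finitely supported measures. They showed that barycenters solve a linear program, that they split no mass, and that some barycenter has at most $\sum_i|\operatorname{supp}P_i|-N+1$ atoms. For data on a grid of mesh $h$ in the unit cube, this means $O(Nh^{-d})$ atoms on a grid of mesh $h/N$. That many atoms could describe a continuous template to accuracy $hN^{-1/d}$, far below the size of a pixel. We ask whether they actually do.

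The existing convergence theory does not answer this. Consistency follows from uniqueness of the population barycenter, and the usual criterion for uniqueness excludes discrete measures [16]. The rates in [17] require bi-Lipschitz transport maps. Those in [10] require densities, and there discretization contributes an error $O(h^{1/6})$ that does not decrease with $N$. For empirical measures of a fixed sample size, the barycenter is in fact inconsistent, already on the line [19].

We show that pixelated data behave differently. A random displacement of the grid removes the bias exactly, and the barycenter reaches the accuracy $hN^{-1/d}$ up to logarithms. The linear program of [4] therefore performs registration and super-resolution at once, at the optimal rate. In fixed dimension it can be solved in polynomial time [3].

Several ingredients have antecedents. Randomly shifted rounding is known to be unbiased from the theory of dithering [14]. The optimality of coordinatewise monotone couplings goes back to [11] and is used for templates in [8]. On the line, barycenters of two-point measures are dense [21]. The ill-conditioning of multi-frame super-resolution is studied in [5], and [13] shows that several pixel sizes remove the ambiguity when the shifts are known. Unknown cyclic shifts of one-dimensional signals are treated by moments in [7]. We know of no earlier proof that barycenters in dimension $d\ge2$ recover a template below the resolution of the data.

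Section 2 states the results and Section 3 proves them. Section 4 works out an example exactly.

## 2 Results

Throughout, $d\ge2$ and $N\ge2$. We write $T_\#\mu$ for a push-forward. For maps or random vectors indexed by $i=1,\dots,N$, a bar denotes their average. Floors and inequalities of vectors are taken coordinatewise.

We begin with infinitely many observations. For a locally finite set $\Lambda\subset\mathbb R^d$, let $Q_\Lambda$ send each point to a nearest point of $\Lambda$, and let $V_\Lambda(x)=\operatorname{dist}(x,\Lambda)^2$.

**Proposition 1.** *Let $\Lambda$ be a stationary, locally finite random set with bounded Voronoi cells and $EV_\Lambda(0)<\infty$. Then every $\mu\in\mathcal P^2(\mathbb R^d)$ is the unique minimizer of*
$$\nu\longmapsto E\,W_2\big(\nu,(Q_\Lambda)_\#\mu\big)^2 .$$
*Barycenters of $N$ independent copies of $(Q_\Lambda)_\#\mu$ converge almost surely to $\mu$ in $W_2$.*

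The simplest example is a uniformly shifted grid, which may be arbitrarily coarse.

We now describe the model for finite $N$. Fix $0<h\le1$, $K\ge1$ and $0\le\kappa\le\frac12$. For $i\le N$ and $j\le d$, let $g_{ij}:\mathbb R\to\mathbb R$ be any deterministic function whose difference quotients lie in $[1/K,K]$. Let the magnifications $\alpha_{ij}$ be uniform on $[1-\kappa,1+\kappa]$ and the shifts $s_{ij}$ uniform on $[0,h)$, all independent. Put

$$
\varphi_i(x)=\big(\alpha_{ij}\,g_{ij}(x_j)\big)_{j\le d},\qquad
T_i(x)=h\left\lfloor\frac{\varphi_i(x)+s_i}{h}\right\rfloor,\qquad
\ell=\log\frac{2N}{h}. \tag{2}
$$

A *template* is any probability measure $\mu$ on $[0,1]^d$. Its $i$-th *frame* is $(T_i)_\#\mu$. All frames lie on the same grid $h\mathbb Z^d$, and the observer sees only the frames.

A change of coordinates common to all the $\varphi_i$ can be absorbed into $\mu$. The object to recover is therefore the template in its mean position,
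$$\bar\mu=\bar\varphi_\#\mu .$$
This is a barycenter of the unpixelated measures $(\varphi_i)_\#\mu$ (compare [8]). If the $\varphi_i$ are translations, it is a translate of $\mu$. Finally, an *$\eta$-barycenter* is a measure at which (1) exceeds its minimum by at most $\eta$.

**Theorem 1.** *Let $\kappa>0$. There are constants $C,c>0$, depending only on $d,K,\kappa$, with the following properties.*

*i) With probability at least $1-1/N$, the following holds simultaneously for all templates $\mu$ and all probability measures $P_i$ on $T_i([0,1]^d)$. Put $\varepsilon^2=\frac1N\sum_iW_2(P_i,(T_i)_\#\mu)^2$. If $\varepsilon+\sqrt\eta\le h$, then every $\eta$-barycenter $\bar P$ of $P_1,\dots,P_N$ satisfies*
$$
W_1(\bar P,\bar\mu)\le C\,h\left(\frac{\ell^{d+2}}{N}+\frac{\varepsilon+\sqrt\eta}{h}\right)^{1/d}.
$$

*ii) For every outcome of the shifts and magnifications, there are templates $\mu,\mu'$ with identical frames and $W_1(\bar\mu,\bar\mu')\ge c\,hN^{-1/d}$.*

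For exact data, $N$ frames thus improve the resolution by the factor $N^{1/d}$, up to logarithms. By part ii), no method has a better guarantee valid for all templates, even with full knowledge of the $T_i$. The barycenter need not be unique, but the estimate holds for all barycenters.

It follows that the sparsity bound $O(Nh^{-d})$ of [4] is nearly attained by every barycenter of such data.

**Corollary 1.** *On the event of Theorem 1 i), if $\mu$ has density at most $B$, then every barycenter of its frames has at least $cNh^{-d}/(B\ell^{d+2})$ atoms.*

Without variation in magnification, the frames contain less information. The barycenter still has the optimal rate.

**Theorem 2.** *Let $\kappa=0$.*

*i) With probability at least $1-1/N$, for all templates $\mu$ and all barycenters $\bar P$ of their frames,*
$$
W_1(\bar P,\bar\mu)\le C\min\Big\{h,\ \big(h\,\ell^{d+2}/N\big)^{1/d}\Big\},\qquad C=C(d,K).
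$$

*ii) Suppose all $g_{ij}$ are the identity and $1/h$ is an integer. Then almost surely there are templates $\mu,\mu'$ with identical frames and $W_1(\mu,\mu')\ge\frac1{10}\min\{h,(h/N)^{1/d}\}$.*

With random shifts alone, worst-case super-resolution therefore begins at about $h^{1-d}$ frames.

Our last result concerns grids with different orientations. Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis, let $s$ be independent and uniform on $[0,h)^d$, and set
$$\Lambda=\Big\{\sum_j(hk_j+s_j)u_j:\ k\in\mathbb Z^d\Big\}.\tag{3}$$

**Theorem 3.** *Let $\mu$ be a probability measure on the unit ball with density at most $B$. Let $P_1,\dots,P_N$ be independent copies of $(Q_\Lambda)_\#\mu$, with $\Lambda$ as in (3). With probability tending to one as $N\to\infty$, every barycenter $\bar P$ satisfies the following, with constants depending only on $d,h,B$.*

*i) $W_1(\bar P,\mu)\le C(\log N)\,N^{-1/(2d-1)}$.*

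*ii) If $d\ge3$ and the density is at least $1/B$ on the ball, then $W_1(\bar P,\mu)\ge c(\log N)^{-6}N^{-1/(2d-1)}$.*

For $d\ge3$, the barycenter of rotated grids is thus polynomially less accurate than the sparsity bound would permit. For $d=2$ we expect the exponent $1/3$ to be exact as well, but we prove only the upper bound.

## 3 Proofs

The constants $C,c$ may change from line to line. They depend only on the parameters named in the corresponding theorem.

### 3.1 Exact Recovery

**Proof of Proposition 1.** Write $P=(Q_\Lambda)_\#\mu$. Since $P$ is supported on $\Lambda$,
$$W_2(\nu,P)^2\ge\int V_\Lambda\,d\nu ,$$
with equality for $\nu=\mu$. By stationarity, the right side has expectation $EV_\Lambda(0)$ for every $\nu$. So $\mu$ is a minimizer, and any minimizer $\nu$ gives equality almost surely.

The cell boundaries are Lebesgue-null. By stationarity and Fubini's theorem, they are almost surely null for $\mu$ and $\nu$ too. Equality therefore forces $(Q_\Lambda)_\#\nu=P$. In other words, $\sigma=\nu-\mu$ almost surely vanishes on every open Voronoi cell.

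For each $v$, the same is true of $\Lambda+v$. Fubini's theorem now gives a bounded nonempty open set $D$ with $\sigma(D+v)=0$ for almost all $v$. Hence $\hat\sigma\,\widehat{1_{-D}}=0$. The second factor is real-analytic and not identically zero, and $\hat\sigma$ is continuous. Thus $\sigma=0$.

By [16, Theorem 3], if laws on $\mathcal P^2(\mathbb R^d)$ converge in the quadratic Wasserstein distance, then their barycenters are precompact and every limit is a barycenter of the limit law. Empirical laws converge almost surely in this sense, which gives the last claim. ∎

### 3.2 The Optimal Face

Each coordinate $T_{ij}$ of $T_i$ is a right-continuous step function with jumps of size $h$. We call its jump points *walls*. Consecutive walls are between $h/(2K)$ and $2Kh$ apart. The level sets of $T_i$ are boxes $[p,q)$, which we call the *pixels* of frame $i$.

The next lemma describes all barycenters. It shows that solving (1) registers the frames.

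**Lemma 1.** *Fix any values of the shifts and magnifications, and let $\mu,P_i,\varepsilon$ be as in Theorem 1.*

*i) If $\varepsilon=0$, the barycenters are exactly the measures $\bar T_\#\nu$, where $\nu$ is a template with the same frames as $\mu$.*

*ii) Suppose no two frames share a wall in the same coordinate. Then for each $\eta$-barycenter $\bar P$ there is a template $\nu$ with*
$$
W_1(\bar P,\bar T_\#\nu)+\frac1N\sum_iW_1\big((T_i)_\#\nu,(T_i)_\#\mu\big)\le C(\varepsilon+\sqrt\eta).
$$

**Proof.** Let $(Z,X_1,\dots,X_N)$ be square-integrable, with $X_i\sim P_i$. Fix a coordinate $j$ and list the walls of all frames in $(0,1]$ as $t_1\le\dots\le t_M$. Define a random set $S_j\subseteq\{1,\dots,M\}$ as follows: if $t_u$ is a wall of frame $i$, then $u\in S_j$ exactly when $X_{ij}\ge T_{ij}(t_u)$. Then
$$\bar X_j=\bar T_j(0)+\tfrac hN|S_j|,$$
and each probability $\Pr(u\in S_j)$ is determined by the marginals. Put
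$$\Phi_j=\sum_{u\in S_j}u-\tfrac12|S_j|(|S_j|+1).$$
Writing $[n]=\{1,\dots,n\}$, direct summation gives, for $0\le n\le M$,
$$
\Phi_j+\tfrac12(|S_j|-n)^2=\sum_{u\in S_j\triangle[n]}\big|u-n-\tfrac12\big|. \tag{4}
$$
Taking $n=|S_j|$ shows that $\Phi_j\ge b_j^2$, where $2b_j$ is the size of $S_j\triangle[\,|S_j|\,]$.

We have $\frac1N\sum_i|Z-X_i|^2=|Z-\bar X|^2+\frac1N\sum_i|X_i|^2-|\bar X|^2$ and $|S_j|^2=2\sum_{u\in S_j}u-|S_j|-2\Phi_j$. Therefore
$$
\frac1N\sum_iE|Z-X_i|^2=c_0+E|Z-\bar X|^2+\frac{2h^2}{N^2}\sum_jE\Phi_j, \tag{5}
$$
where $c_0$ depends only on $P_1,\dots,P_N$.

We claim that the minimum of (1) is at most $c_0+C\varepsilon^2$. Take $U\sim\mu$, couple each $X_i$ optimally with $T_i(U)$, and set $Z=\bar X$. Apply (4) with $n$ equal to the number of walls in $(0,U_j]$. If $|X_{ij}-T_{ij}(U_j)|=kh>0$, then frame $i$ contributes $k$ indices to the symmetric difference. Their walls lie within $Ckh$ of $U_j$, so each index satisfies $|u-n-\frac12|\le CkN$. Thus
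$$\frac{h^2}{N^2}\Phi_j\le\frac CN\sum_i|X_{ij}-T_{ij}(U_j)|^2,$$
and the claim follows from (5).

Now let $Z$ have the law of an $\eta$-barycenter, and glue optimal couplings of $Z$ with the $X_i$. Then (5) gives
$$
E|Z-\bar X|^2+\frac{2h^2}{N^2}\sum_jEb_j^2\le\eta+C\varepsilon^2. \tag{6}
$$
Set $Y_j=t_{|S_j|}$, with $t_0=0$, and let $\nu$ be the law of $Y$. If the walls are distinct, exactly $|S_j|$ of them lie in $(0,Y_j]$. Consequently
$$
\bar T(Y)=\bar X,\qquad \sum_i|X_{ij}-T_{ij}(Y_j)|\le2hb_j. \tag{7}
$$
Part ii) follows from (6), (7), and the Cauchy–Schwarz and triangle inequalities.

If $\varepsilon=\eta=0$, then $Z=\bar X$ and each $S_j$ is an initial segment. Ties cause no difficulty, since $t_u=t_{u+1}$ implies
$$\Pr(|S_j|=u)=\Pr(u\in S_j)-\Pr(u+1\in S_j)=0.$$
So (7) holds with $b_j=0$, and the barycenter has the form in i). Conversely, let $Y\sim\nu$, where $\nu$ has the same frames as $\mu$. The choice $X_i=T_i(Y)$, $Z=\bar X$ makes (5) equal to its lower bound $c_0$. ∎

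### 3.3 Discrepancy and Random Boxes

It remains to show that templates with the same frames are close. The main point is that a signed measure which vanishes on $N$ random boxes has average size about $1/N$ on a fresh box. A uniform law of large numbers would give only $N^{-1/2}$.

We first record the standard double-sampling argument with a margin (compare [6]), for variables that need not be identically distributed.

**Lemma 2.** *Let $\omega_1,\dots,\omega_N$ be independent, with average law $\lambda$ and empirical measure $\lambda_N$. Let $\mathcal F$ be a class of real functions, $\tau>0$ and $0<\beta<1$. Suppose that on any $2N$ points, $\mathcal F$ can be covered by $M$ sup-norm balls of radius $\tau/2$. Then with probability at least $1-\beta$, all $f\in\mathcal F$ satisfy*
$$\lambda(f>2\tau)\le4\lambda_N(f>\tau)+\frac{36\log(2M/\beta)}N .$$

The classes used below are Borel-parametrized by measures, so the events involved are universally measurable.

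**Proof.** Put $a=18\log(2M/\beta)$. Suppose $f$ violates the inequality, and draw an independent copy of the sample. The number of new points with $f>2\tau$ has mean $N\lambda(f>2\tau)\ge8$, and its variance is at most its mean. By Chebyshev's inequality, it exceeds $2N\lambda_N(f>\tau)+a$ with probability at least $\frac12$.

In that case some center $\tilde f$ of a cover of the combined sample satisfies $n'>2n+a$, where $n$ and $n'$ count the old and new points with $\tilde f>3\tau/2$. With $k=n+n'$, this implies $k>a$ and $n'-n>k/3$.

Now swap the old and new point of each index independently at random. This preserves the joint law, the cover and $k$. It makes $n'-n$ a sum of at most $k$ independent signs. By Hoeffding's inequality, each center has the above property with probability at most $e^{-a/18}$. The probability of a violation is therefore at most $2Me^{-a/18}=\beta$. ∎

In the next lemma, a box is a set $[p,q)$ in which coordinates of $p$ may be $-\infty$.

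**Lemma 3.** *Let $D_1,\dots,D_N$ be independent random boxes with average law $\lambda$. With probability at least $1-\beta$, every finite signed measure $\sigma$ satisfies*
$$
\int|\sigma(D)|\,d\lambda(D)\le\frac CN\sum_i|\sigma(D_i)|+C\,|\sigma|(\mathbb R^d)\,\frac{\log^{d+2}(2N)+\log(1/\beta)}N,
$$
*where $C=C(d)$.*

**Proof.** We use [2, Theorem 1]: for every probability measure on $[0,1]^d$ and every $m\ge2$, some $m$-point empirical measure agrees with it to within $C(\log m)^{d-1/2}/m$ on all boxes anchored at the origin. Increasing changes of coordinates and inclusion–exclusion extend this to all boxes in $\mathbb R^d$.

Consider the class of functions $D\mapsto|\sigma(D)|$ with $|\sigma|(\mathbb R^d)\le1$, and let $\frac1{2N}\le\tau\le1$. Approximate the normalized positive and negative parts of $\sigma$ to within $\tau/8$, using $m\le C\tau^{-1}\log^d(2N)$ points each. Round their total masses to multiples of $\tau/8$. A point has at most $(4N+1)^d$ membership patterns in $2N$ given boxes. So Lemma 2 applies with
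$$\log M\le C\tau^{-1}\log^{d+1}(2N).$$

Apply it to each of the $O(\log N)$ powers of two $\tau\in[\frac1{2N},1]$, dividing $\beta$ equally among them. Multiply the resulting inequalities by $\tau$ and add. The claim follows because, for $0\le x\le1$,
$$x\le\frac2N+2\sum_\tau\tau1_{\{x>2\tau\}},\qquad \sum_\tau\tau1_{\{x>\tau\}}\le2x.\qquad ∎$$

Set $\gamma=\kappa/(4K)$ if $\kappa>0$, and $\gamma=1/(4K)$ if $\kappa=0$. The next lemma converts estimates on small cubes into an estimate in $W_1$. It uses randomly shifted dyadic partitions, as in [15].

**Lemma 4.** *With probability at least $1-\frac1{2N}$, the following holds for all templates $\mu,\nu$ and all $\theta\ge\ell/N$. If $\sigma=\nu-\mu$ satisfies*
$$
\int_{\mathbb R^d}\big|\sigma(x+[0,r)^d)\big|\,dx\le h^d\theta\qquad\text{for all }0<r\le\gamma h, \tag{8}
$$
*then*
$$
W_1(\bar T_\#\nu,\bar\mu)\le Ch\min\{1,\theta\}^{1/d}+\frac CN\sum_iW_1\big((T_i)_\#\nu,(T_i)_\#\mu\big).
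$$

**Proof.** Given the magnifications, the variables $T_{ij}(y)-\varphi_{ij}(y)$, $i\le N$, are independent, centered and bounded by $h$. Apply Hoeffding's inequality on a mesh of spacing $h/N$, and use monotonicity between mesh points. With probability at least $1-\frac1{4N}$,
$$\sup_{[0,1]^d}|\bar T-\bar\varphi|\le Ch\min\{1,\ell/N\}^{1/2}.$$
Since $d\ge2$ and $\bar\varphi$ is $2K$-Lipschitz, it suffices to prove the stated bound for $W_1(\nu,\mu)$.

Let $f$ be $1$-Lipschitz. Put $f_i=f\circ\varphi_i^{-1}\circ T_i$ and $e=f-\frac1N\sum_if_i$. Then $|f-f_i|\le Ch$ and
$$\Big|\int f_i\,d\sigma\Big|\le2K\,W_1\big((T_i)_\#\nu,(T_i)_\#\mu\big).$$
It remains to bound $\int e\,d\sigma$. If $\theta>\gamma^d$, the estimate $|e|\le Ch$ suffices. Assume therefore that $\ell/N\le\theta\le\gamma^d$.

Cover $[-1,2]$ by consecutive intervals of length $h\ell/N$. In each coordinate, a frame has a wall in a given interval with probability at most $2K\ell/N$. By Chernoff's bound, with probability at least $1-\frac1{4N}$, every interval contains walls of at most $C\ell$ frames.

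Consider a cube in $[-1,2]^d$ of side $r\in[h\ell/N,\gamma h]$. All but $CrN/h$ of the $f_i$ are constant on it, and the others oscillate by at most $Ch$. So $e$ oscillates by at most $Cr$ on the cube.

Let $r_k=2^{-k}\gamma h$, and choose $n$ with $h\theta^{1/d}\le r_n<2h\theta^{1/d}$. Let $\mathcal D_k$ be the nested partitions into cubes of side $r_k$, with a common offset that is uniform on $[0,r_0)^d$. On each $\mathcal D_k$, approximate $e$ by its values at the lower corners. Telescoping gives
$$\Big|\int e\,d\sigma\Big|\le Cr_n+C\sum_{k=0}^nr_k\sum_{D\in\mathcal D_k}|\sigma(D)|.$$
By (8), the inner sum has average at most $r_k^{-d}h^d\theta$ over the offset. Hence
$$\Big|\int e\,d\sigma\Big|\le C\big(r_n+r_n^{1-d}h^d\theta\big)\le Ch\theta^{1/d}.$$
Kantorovich duality completes the proof. ∎

### 3.4 Optimal Rates on a Common Grid

Let $\mathcal A$ be the family of cubes $A=a+[0,\gamma h)^d$, with $a\in\gamma h\mathbb Z^d$, that meet $[-1,1]^d$. There are $O(h^{-d})$ of them, and they cover the support of the integrand in (8). Let $D_{iA}=[p,q)$ be the pixel of frame $i$ for which each $p_j$ is the first wall at or after $a_j$. For fixed $A$, these pixels are independent.

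**Proof of Theorem 1.** *i)* Fix $i,j,A$, and put $u=g_{ij}(p_j)-g_{ij}(a_j)$ and $v=g_{ij}(q_j)-g_{ij}(a_j)$. The difference $v-u=h/\alpha_{ij}$ has density at least $c/h$ on $[h,(1+\kappa)h]$. Given this difference, $u$ is uniform on $[0,v-u)$. So $(u,v)$ has density at least $c/h^2$ on
$$[0,\kappa h/2]\times[h+\kappa h/2,\ h+\kappa h].$$
It follows that $(p,q)$ has density at least $ch^{-2d}$ on $(a+[0,2\gamma h]^d)\times I$. Here $I$ is a box with sides at least $2\gamma h$, lying above the first factor in every coordinate.

For $x\in A$, $r\le\gamma h$ and $q\in I$, we have
$$1_{x+[0,r)^d}=\sum_{k\in\{0,1\}^d}(-1)^{k_1+\dots+k_d}\,1_{[x+rk,\;q)}.$$
Integrate over $x\in A$, and average over $q\in I$ and over $i$. If $\lambda_A$ is the average law of the $D_{iA}$, we obtain for every signed measure $\sigma$
$$
\int_A\big|\sigma(x+[0,r)^d)\big|\,dx\le Ch^d\int|\sigma(D)|\,d\lambda_A(D). \tag{9}
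$$

All possible values of $D_{iA}$ lie in $A'=a+[0,4Kh]^d$. Apply Lemma 3 for each $A$, with $\beta=1/(2N|\mathcal A|)$, to the restriction of $\sigma$ to $A'$. The right side of (9) is then at most
$$Ch^d\Big(\frac1N\sum_i|\sigma(D_{iA})|+|\sigma|(A')\,\frac{\ell^{d+2}}N\Big).$$
These events and that of Lemma 4 hold together with probability at least $1-1/N$. None of them depends on $\sigma$.

Almost surely no two frames share a wall. Given $\bar P$, take $\nu$ from Lemma 1 ii) and let $\sigma=\nu-\mu$. The sets $A'$ have bounded overlap, and each pixel of frame $i$ equals $D_{iA}$ for a bounded number of $A$. Since distinct grid points are at least $h$ apart,
$$\sum_{D\text{ pixel of frame }i}|\sigma(D)|\le\frac2h\,W_1\big((T_i)_\#\nu,(T_i)_\#\mu\big).$$
Summing over $A$ gives (8) with
$$\theta=C\Big(\frac{\ell^{d+2}}N+\frac{\varepsilon+\sqrt\eta}h\Big).$$
Lemmas 1 and 4 yield $W_1(\bar P,\bar\mu)\le Ch\theta^{1/d}+C(\varepsilon+\sqrt\eta)$. The first term absorbs the second because $\varepsilon+\sqrt\eta\le h$.

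*ii)* Altogether $M\le CNh^{-d}$ pixels meet $[0,1]^d$. Choose $M+1$ points in the cube at mutual distances at least $cM^{-1/d}$. By linear algebra, some nonzero signed measure on these points vanishes on every pixel, and so has total mass zero. Its normalized positive and negative parts have the same frames and disjoint supports. Their distance is at least $cM^{-1/d}$, and $\bar\varphi$ shrinks distances by a factor of at most $2K$. ∎

**Proof of Corollary 1.** The density of $\bar\mu$ is at most $(2K)^dB$. If $\bar P$ has $n$ atoms, the balls of radius $c(Bn)^{-1/d}$ around them carry at most half of $\bar\mu$. So $W_1(\bar P,\bar\mu)\ge c(Bn)^{-1/d}$. Compare this with Theorem 1 i) for $\varepsilon=\eta=0$. ∎

**Proof of Theorem 2.** *i)* By Lemma 1 i), $\bar P=\bar T_\#\nu$, where $\sigma=\nu-\mu$ vanishes on all pixels. Replace $D_{iA}=[p,q)$ by the orthant $O_{iA}=\{y:y<p\}$. This is a union of pixels, so $\sigma(O_{iA})=0$.

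The corner $p$ lies in $a+[0,Kh)^d$ and has density at least $ch^{-d}$ on $a+[0,2\gamma h]^d$. By inclusion–exclusion, (9) holds with $\lambda_A$ the average law of the $O_{iA}$.

Write $\mathbf 1=(1,\dots,1)$, and set
$$L_A=\{y<a+Kh\mathbf 1\}\setminus\{y<a\},\qquad \sigma_A=\sigma|_{L_A}+\sigma(\{y<a\})\,\delta_{a-\mathbf 1}.$$
The measures $\sigma_A$ and $\sigma$ agree on all possible values of $O_{iA}$. From $\sigma(O_{1A})=0$ we get $|\sigma(\{y<a\})|\le|\sigma|(L_A)$, and hence $|\sigma_A|(\mathbb R^d)\le2|\sigma|(L_A)$. Lemma 3, applied to $\sigma_A$ with the same $\beta$ as before, bounds (9) by $Ch^d|\sigma|(L_A)\ell^{d+2}/N$.

If $y\in L_A$, then $a_j\le y_j<a_j+Kh$ for some $j$. So each point belongs to at most $Ch^{1-d}$ of the sets $L_A$. Thus (8) holds with $\theta=Ch^{1-d}\ell^{d+2}/N$, and Lemma 4 gives the claim.

*ii)* Let $r$ be the largest number in $\{h,h/2,h/3,\dots\}$ with $r^d\le h/N$. Then $r\ge\frac12\min\{h,(h/N)^{1/d}\}$. Consider the signed checkerboard
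$$\sigma_0=\Big(\sum_{k=0}^{1/r-1}(\delta_{kr}-\delta_{kr+r/2})\Big)^{\otimes d}.$$
Its total variation is $(2/r)^d$. Its distribution function $F_0(x)=\sigma_0(\{y<x\})$ takes values in $\{0,1\}$, vanishes off $(0,1]^d$, and is $h$-periodic in each coordinate on $(0,1]^d$. It therefore has a single value $c_i$ at the pixel corners of frame $i$ in $(0,1]^d$. For $w>0$ put
$$\sigma_1=\Big(\sum_{i:\,c_i=1}\ \sum_{t\in(h\mathbb Z-s_{i1})\cap(0,1]}(\delta_{t-w}-\delta_t)\Big)\otimes(\delta_0-\delta_1)^{\otimes(d-1)}.$$

Almost surely the $s_{i1}$ are distinct. For small $w$, the measure $\sigma_1$ is then supported in $[0,1]^d$, and its distribution function equals $F_0$ at every pixel corner of every frame. So $\sigma_0-\sigma_1$ vanishes on all pixels. The total variation of $\sigma_1$ is at most $2^dN/h\le(2/r)^d$.

Let $\mu$ and $\mu'$ be the normalizations of $\sigma_0^++\sigma_1^-$ and $\sigma_0^-+\sigma_1^+$, whose common mass is at most $(2/r)^d$. They have identical frames. For $f=\operatorname{dist}(\cdot,\operatorname{supp}\sigma_0^-)$ we have $\int f\,d\sigma_0=\frac r4(2/r)^d$, while $\int f\,d\sigma_1\to0$ as $w\to0$. Hence $W_1(\mu,\mu')\ge r/5$ for small $w$. ∎

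### 3.5 Rotated Grids

In this subsection $h$ is fixed, $N$ is large and $\ell=\log N$. Let $\Lambda_i$ be the grid of $P_i$, and write $V_i=V_{\Lambda_i}$. A *wall* is now a hyperplane containing a facet of a Voronoi cell. By [4, Proposition 1], barycenters are supported on averages of support points, and hence in a fixed ball $\Omega$ centered at the origin.

For a probability measure $\nu$ on $\Omega$, write $\sigma=\nu-\mu$ and
$$G_i(\nu)=W_2(\nu,P_i)^2-\int V_i\,d\nu\ \ge0,\qquad z=\bar V-EV_\Lambda(0).$$
The value of (1) at $\nu$, minus its value at $\mu$, is
$$J(\nu)=\int z\,d\sigma+\bar G(\nu).$$
The random field $z$ rewards moving mass toward its minima, and $\bar G$ penalizes the move. Their balance determines the exponent.

We measure $\sigma$ by
$$
\|\sigma\|^2=\int_{S^{d-1}}\int_{\mathbb R}\sigma_u(a)^2\,da\,du=c_d\int|\hat\sigma(\xi)|^2|\xi|^{-d-1}d\xi,\qquad \sigma_u(a)=\sigma(\{x:\langle x,u\rangle<a\}).
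$$
The second equality is Plancherel's theorem in polar coordinates. This norm is familiar from sliced transport [18]. For smooth compactly supported $f$,
$$\Big|\int f\,d\sigma\Big|\le C\|\sigma\|\,\|f\|_{H^{(d+1)/2}}.\tag{10}$$

**Lemma 5.** *Fix $r\in[\ell/N,1]$. With probability at least $1-C/\ell$, all probability measures $\nu$ on $\Omega$ satisfy*
$$
J(\nu)\ge c\|\sigma\|^2-C\,\frac{\ell^3r^{2-d}}N-C\sqrt{\frac{r\ell}N}\,\min\{r,W_1(\nu,\mu)\}.
$$

**Proof.** *The term $\bar G$.* Let $\{\langle x,u\rangle=a\}$ be a wall of $\Lambda_i$, and let $t>0$. The atoms of $P_i$ below this wall have total mass $\mu_u(a)$. So any plan from $\nu$ to $P_i$ sends mass at least $\nu_u(a-t)-\mu_u(a)$ from $\{\langle x,u\rangle<a-t\}$ to atoms $y$ above the wall. The reflection of such a $y$ in the wall belongs to $\Lambda_i$, which shows that $|x-y|^2-V_i(x)\ge2ht$.

The functions $\mu_u$ have a common Lipschitz constant $B'\ge1$. Thus
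$$G_i(\nu)\ge2ht\big(\sigma_u(a-t)-B't\big).$$
Take $t=\tau/(2B')$, and let $\tau$ range over the powers of two in $[\frac1{2N},1]$. A sum of distinct terms $\tau^2$ is at most $\frac43$ times its largest term, so
$$
G_i(\nu)\ge c\sum_\tau\tau^2\,1\{\sigma_u(a-\tau/(2B'))>\tau\}. \tag{11}
$$

Fix an integer $m$ such that $mh$ exceeds the radius of $\Omega$ by at least $1$. In each grid, choose uniformly one of the $2m$ walls with normal $u_1$ and offset in $[-mh,mh)$. The resulting pairs $(u,a)$ are independent and uniform on $S^{d-1}\times[-mh,mh)$.

By Hoeffding's inequality, any probability measure agrees to within $\tau/4$, on $2N$ given half-spaces, with some empirical measure on $C\tau^{-2}\ell$ points. A point has at most $(CN)^d$ membership patterns. So Lemma 2 applies to the functions $(u,a)\mapsto\sigma_u(a-\tau/(2B'))$, with $\log M\le C\tau^{-2}\ell^2$ and $\beta=N^{-2}$.

Multiply its conclusion by $\tau^2$, sum over $\tau$, and use (11). The shift in $a$ does not change the distribution of $\sigma_u(a)$. The symmetry $(u,a)\mapsto(-u,-a)$ shows that the positive part of $\sigma_u(a)$ accounts for half of $\|\sigma\|^2$. We obtain
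$$\|\sigma\|^2\le C\bar G(\nu)+C\ell^3/N.\tag{12}$$

*High frequencies of $z$.* Let $\chi$ be a smooth function supported in the unit ball, with integral one and with vanishing moments of orders one and two. Put $\chi_r=r^{-d}\chi(\cdot/r)$.

The function $V_i$ is Lipschitz, and it is quadratic on each cell. So $V_i-V_i*\chi_r$ is $C$-Lipschitz, is bounded by $Cr$, and vanishes at distance more than $r$ from the walls. It has mean zero at each point. A fixed point is within $r$ of a wall with probability at most $Cr$. Hence its values have variance at most $Cr^3$. Integrating along segments shows that its difference quotients have variance at most $Cr$.

Apply Bernstein's inequality to the points, and the pairs of points, of an $N^{-2}$-net of $\Omega$. With probability at least $1-1/N$, the increment of $z-z*\chi_r$ between any $x,y\in\Omega$ is at most $C\sqrt{r\ell/N}\min\{r,|x-y|\}+CN^{-2}$. Therefore
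$$
\Big|\int(z-z*\chi_r)\,d\sigma\Big|\le C\sqrt{r\ell/N}\,\min\{r,W_1(\nu,\mu)\}+CN^{-2}. \tag{13}
$$

*Low frequencies of $z$.* We have the Fourier series
$$V_\Lambda(x)-EV_\Lambda(0)=\sum_{j=1}^d\sum_{k\ne0}\frac{(-1)^kh^2}{2\pi^2k^2}\,e^{2\pi\mathrm ik(\langle x,u_j\rangle-s_j)/h},$$
whose terms are orthogonal as functions of $s$. Let $\psi$ be a smooth cutoff equal to one on $\Omega$. Since $\hat\chi$ decays rapidly,
$$E\|\psi\,(z*\chi_r)\|^2_{H^{(d+1)/2}}\le\frac CN\sum_{k\ge1}k^{d-3}(1+rk)^{-d}\le\frac{C\ell\,r^{2-d}}N .$$
By Markov's inequality and (10), with probability at least $1-C/\ell$,
$$\Big|\int z*\chi_r\,d\sigma\Big|\le C\ell\,(r^{2-d}/N)^{1/2}\|\sigma\|.$$
Combine this with (12) and (13), and apply Young's inequality. ∎

From now on let $r=N^{-1/(2d-1)}$, so that
$$r^{2-d}/N=r^{3/2}N^{-1/2}=r^{d+1}.\tag{14}$$

**Lemma 6.** *If the density of $\mu$ is at least $1/B$ on the unit ball, then $\min J\le-c\ell^{-2}r^{d+1}$ with probability at least $1-C/\ell$.*

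**Proof.** Let $b_0\ge0$ be a nonzero smooth radial function supported in the unit ball, and put $b=\Delta^db_0$. Then $b$ is orthogonal to all quadratic polynomials. Choose $n\asymp r^{-d}$ points $x_k\in2r\mathbb Z^d$ such that the functions $b_k=b((\cdot-x_k)/r)$, $1\le k\le n$, are supported in the open ball $U$ of radius $\frac12$. Put
$$\zeta_k=\int z\,b_k\,dx,\qquad v=\sum_k\operatorname{sign}(\zeta_k)\,b_k,\qquad \nu=\mu-tv\,dx.$$
For $0<t\le c$, this is a probability measure with density at least $1/(2B)$ on the unit ball.

*The gain.* Each $\zeta_k$ is an average of $N$ independent copies of the centered variable $\int V_\Lambda b_k$. This variable is bounded by $Cr^{d+1}$. It vanishes unless a wall meets the support of $b_k$, which has probability at most $Cr$.

Suppose exactly one wall, $\{\langle x-x_k,u\rangle=ra\}$, meets the ball of radius $r$ around $x_k$. On that ball, $V_\Lambda$ is a quadratic polynomial minus $h|\langle x-x_k,u\rangle-ra|$. Hence
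$$\int V_\Lambda b_k=-hr^{d+1}\int|y_1-a|\,b(y)\,dy .$$
The last integral is not identically zero for $a\in[-1,1]$, because its second derivative is twice the $2d$-th derivative of a one-dimensional marginal of $b_0$. So the variance of $\int V_\Lambda b_k$ is at least $cr^{2d+3}$.

The Berry–Esseen theorem now gives
$$\Pr\big(|\zeta_k|\le\ell^{-1}r^{d+3/2}N^{-1/2}\big)\le C/\ell+C(Nr)^{-1/2}\le C/\ell.$$
By Markov's inequality, with probability at least $1-C/\ell$, at least half of the $|\zeta_k|$ exceed this threshold. Then (14) gives
$$\int z\,d\sigma=-t\sum_k|\zeta_k|\le-ct\ell^{-1}r^{d+1}.\tag{15}$$

*The cost for one grid.* We claim that
$$G_i(\nu)\le C\sum_{D\text{ cell of }\Lambda_i}\sigma(D)^2.\tag{16}$$
A bounded number of cells meet $U$. Join two of them if their common facet meets $U$. This graph is connected, and the excesses $\sigma(D)$ sum to zero. They can therefore be cancelled by flows along a spanning tree, each of size at most $F=\sum_D|\sigma(D)|\le Ct$.

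On each side of such a facet, the adjacent cell contains a cube of side $\min\{h,1/(2\sqrt d)\}$ that has a face in the facet and lies in the unit ball. For small $t$, each flow can thus be drawn from mass within distance $CF$ of its facet, using at most the fraction $1/(2d)$ of the density of $\nu$. Send this mass to the neighboring center, and send all other mass to its nearest center. This is a plan from $\nu$ to $P_i$. Its cost exceeds $\int V_i\,d\nu$ by at most $CF^2$, which proves (16).

*The average cost.* Define positive semidefinite $n\times n$ matrices $M_i$ by
$$y^{\mathsf T}M_iy=\sum_{D\text{ cell of }\Lambda_i}\Big(\int_Dv_y\Big)^2,\qquad v_y=\sum_ky_kb_k.$$
Only $O(r^{1-d})$ of the $b_k$ meet a wall, so $\|M_i\|\le\operatorname{tr}M_i\le Cr^{d+1}$.

For a convex body $D$, the average of $|\widehat{1_D}|^2$ over the sphere of radius $|\xi|$ is at most $C|\xi|^{-d-1}$ [9]. Averaging over shifts and rotations therefore gives
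$$y^{\mathsf T}(EM_i)y\le C\int|\hat v_y(\xi)|^2|\xi|^{-d-1}d\xi\le Cr^{2d+1}|y|^2 .$$
For the last step on $|\xi|>1/r$, use $\|v_y\|_2^2\le Cr^d|y|^2$. On $|\xi|\le1/r$, write $v_y=r^{2d}\Delta^d\sum_ky_kb_0((\cdot-x_k)/r)$ and use the same $L^2$ bound for this sum.

The matrix Chernoff bound [20] implies that independent, identically distributed positive semidefinite $n\times n$ matrices of norm at most $R$ satisfy $\|\bar M\|\le C(\|EM_1\|+R\log(nN)/N)$ with probability at least $1-1/N$. Since $\ell/N\le r^d$, this gives $\|\bar M\|\le Cr^{2d+1}$. By (16),
$$\bar G(\nu)\le Ct^2n\|\bar M\|\le Ct^2r^{d+1}.$$
Combine this with (15), and take $t=c/\ell$ with $c$ sufficiently small. ∎

**Proof of Theorem 3.** *i)* A barycenter satisfies $J(\bar P)\le J(\mu)=0$. For $\sigma=\bar P-\mu$, Lemma 5 and (14) give $\|\sigma\|^2\le C\ell^3r^{d+1}$.

Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $0<t\le1$. Then $|f-f*\chi_t|\le Ct$ and $\|\psi(f*\chi_t)\|_{H^{(d+1)/2}}\le Ct^{(1-d)/2}$. By (10),
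$$W_1(\bar P,\mu)\le Ct+Ct^{(1-d)/2}\|\sigma\|.$$
Take $t=\ell r$. Since $d+1\ge3$, we have $\|\sigma\|\le Ct^{(d+1)/2}$, and the claim follows.

*ii)* Apply Lemma 5 at the scale $\ell^6r$ and compare with Lemma 6. Using (14),
$$c\ell^{-2}r^{d+1}\le-J(\bar P)\le C\ell^{3-6(d-2)}r^{d+1}+C\ell^{7/2}r^d\,W_1(\bar P,\mu).$$
For $d\ge3$ and large $N$, the first term on the right is at most half of the left side. Hence $W_1(\bar P,\mu)\ge c\ell^{-11/2}r$. ∎

## 4 Computations

For evenly spaced shifts, the barycenter can be computed by hand. Let all $\varphi_i$ be the identity, let $N=m^d$, and let the shifts run through $\frac hm\{0,\dots,m-1\}^d$ in any order. Hermite's identity $\sum_{k=0}^{m-1}\lfloor y+k/m\rfloor=\lfloor my\rfloor$ gives
$$\bar T(x)=\frac hm\Big\lfloor\frac{mx}h\Big\rfloor .$$
The pixel corners of all frames together form the lattice $\frac hm\mathbb Z^d$. Two templates with the same frames agree on all orthants with these corners, and hence on all cells of this lattice. By Lemma 1 i), the barycenter is unique. It is exactly the image of $\mu$ taken with pixel size $hN^{-1/d}$.

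For a concrete case, take $d=2$, $h=\frac12$ and $m=2$. Let $\mu$ be uniform on the eight black squares of a $4\times4$ checkerboard on $[0,1]^2$, with a black square at the origin. In units of $\frac18$, the four frames are
$$
\begin{pmatrix}2&2\\2&2\end{pmatrix},\qquad
\begin{pmatrix}1&2&1\\1&2&1\end{pmatrix},\qquad
\begin{pmatrix}1&1\\2&2\\1&1\end{pmatrix},\qquad
\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix}.
$$
None of them shows a checkerboard. Their unique barycenter, on the grid of mesh $\frac14$, is
$$
\frac18\begin{pmatrix}1&0&1&0\\0&1&0&1\\1&0&1&0\\0&1&0&1\end{pmatrix}.
$$

In general, if $h=1/L$ and $\mu$ has a positive density, the barycenter for evenly spaced shifts has exactly $NL^d$ atoms. The frames lie on a grid with $L+1$ points per side, for which [4, Corollary 1] gives the bound $N((L+1)^d-1)+1$. That bound is therefore asymptotically attained as $L\to\infty$, and each atom records the mass of one pixel of the finer image.
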